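\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\Rk}{\mathcal R}
\newcommand{\s}{\mathfrak s}
\newcommand{\ML}{\operatorname{MSPE}_n^{\mathrm L}}
\newcommand{\MN}{\operatorname{MSPE}_n^{\mathrm{NL}}}
\newcommand{\MO}{\operatorname{MSPE}_n^{\mathrm O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
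\title{Kriging with Thresholds and Nuggets:\\ Exact Fixed-Domain Prediction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kriging is asymptotically optimal for sufficiently regular functions of
continuous Gaussian fields. This excludes two common models: categorical fields
obtained by thresholding, and latent fields with a nugget. For both, we find the
exact first-order mean squared prediction error (MSPE) of the conditional mean
at random sites in a fixed domain. For probit and plurigaussian fields in
dimension at least two, it is the product of a universal constant, an explicit
rate, and the Gaussian jump energy of the truncation rule. Kriging of such a
field is never asymptotically optimal. It loses a constant factor, a power of
$\log n$, or a power of $n$, according as the latent smoothness is below, at, or
above one. With a nugget, and for every square-integrable transformation, the
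optimal excess MSPE is given by a fractional power of a Fisher information
matrix. This yields a necessary and sufficient condition for kriging efficiency.
The condition fails for every field bounded on one side and, with one latent
field, for every nonaffine transformation. Both formulas follow from a single
localization argument, which does not require the latent field to be
identifiable.
\end{abstract}

\section{Introduction}

Kriging is routinely applied to indicators, rock types, counts and noisy
concentrations (Journel, 1983). The alternative is to specify a latent Gaussian
model and compute the conditional mean, usually by simulation (Diggle et al.,
1998; De Oliveira, 2000; Armstrong et al., 2011). To know what the second
approach gains when data are dense, one needs the leading term of its MSPE,
including the coefficient.

Specifically, let $Z=(Z_1,\ldots,Z_q)$ consist of independent copies of a
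stationary Gaussian field on $\R^d$ with smoothness $\nu$, and let
$Y(s)=F\{Z(s)\}$. Extending Hirano and Yajima (2013), Bevilacqua and Araya
(2026) show that there is no first-order gain when $F$ has enough
Gaussian-Sobolev regularity. In that case kriging, the conditional mean, and an
oracle that observes $Z$ at the sites all have MSPE asymptotic to
$\E\|\nabla F\|^2$ times the latent kriging variance. They leave two cases
unresolved: the threshold transformation (their Section~5.4), and a nugget in
the latent correlation (their Section~7). Their proof encloses the conditional
mean between the oracle and kriging. When these two bounds differ, the
conditional mean has to be analysed directly.

Our main results do this in both cases. If $F$ is piecewise constant and
$d\ge2$, the optimal MSPE from $n$ random sites satisfies
\begin{equation}\label{eq:intro1}
 \MN\sim\kappa(d,\nu)\,\J(F)\,\psi_n .
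\end{equation}
Here $\J(F)$ integrates the squared jumps of $F$ against Gaussian surface
measure, and $\psi_n$ is explicit. For every $\nu>0$, this MSPE is
asymptotically strictly larger than that of the oracle and strictly smaller than
that of kriging. If instead $Y(s)=F\{Z(s)+\tau\varepsilon(s)\}$, the excess over
the irreducible error $\bar\sigma^2$ satisfies
\begin{equation}\label{eq:intro2}
 \MN-\bar\sigma^2\sim\text{const}\cdot
 \E\{\nabla m^{\mathsf T}\I^{-\gamma}\nabla m\}\,n^{-\gamma},
 \qquad\gamma=\frac{2\nu}{2\nu+d},
\end{equation}
where $m$ and $\I$ are the mean and Fisher information of one observation given
its latent value. The constant is explicit, and $F$ needs no regularity.

Besides Bevilacqua and Araya (2026), the closest precedents lie in two areas.
For $\nu>1$ the exponent in~\eqref{eq:intro1} is $\nu/(\nu+d-1)$, the classical
minimax exponent for recovering a smooth boundary from a random design
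(Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Li and Ghosal (2017)
attain it, up to logarithms, with priors on star-shaped boundaries. For Gaussian
observations, formulas of the type~\eqref{eq:intro2} belong to the theory of
filtering and learning curves (Stein, 1999; Le Gratiet and Garnier, 2015), and
the role of the score in high-frequency filtering of diffusions goes back at
least to Nelson and Foster (1994). The exponents are therefore familiar. The
contribution here is the exact leading term and the resulting answer to the
efficiency question. Orders alone cannot give that answer: kriging has the
optimal order in every nugget model, and in every categorical model with
$\nu<1$.

The mechanism is a splitting of $Z$ into two independent parts. One consists of
small fluctuations that are independent across small boxes. The other is
revealed to the predictor. Prediction then reduces to one box, where a limit can
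be computed. We choose the splitting so that the revealed part shares a
negligible amount of information with the data. Revealing it therefore leaves
the leading MSPE unchanged. The use of the chain rule to pass from information
to average prediction error follows Haussler et al.\ (1994). Our information
bound combines the covering argument of Yang and Barron (1999) with tree coding
in the manner of Cohen et al.\ (2001).

Section~\ref{sec:model} defines the models and predictors.
Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives
examples, and Section~\ref{sec:discussion} discusses scope and limitations. The
proofs are in the appendices.

\section{Models and prediction comparisons}\label{sec:model}

For positive quantities, $u\sim v$ means $u/v\to1$, and $u\asymp v$ means that
$u/v$ stays between positive constants. We write $\phi_q$ for the standard
normal density on $\R^q$, put $\phi=\phi_1$, and let $\Phi$ be the standard
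normal distribution function. The fields $Z_1,\ldots,Z_q$ are independent,
centered, stationary and Gaussian, with unit variance and correlation
$\rho(h)=\int e^{\mathrm i\lambda^{\mathsf T}h}f(\lambda)\dd\lambda$.

\begin{assumption}\label{ass:f}
The density $f$ is continuous, positive and radially nonincreasing, and
$f(\lambda)\sim c\|\lambda\|^{-d-2\nu}$ as $\|\lambda\|\to\infty$, for some
$c,\nu>0$.
\end{assumption}

These are the spectral conditions of Theorem~1 in Bevilacqua and Araya (2026),
and they include every Mat\'ern model. We take $Z$ continuous, and continuously
differentiable if $\nu>1$. For some $b>0$,
\begin{equation}\label{eq:omega}
 2\{1-\rho(h)\}\sim b^2\omega(\|h\|)^2\quad(h\to0),\qquad
 \omega(r)=\begin{cases}r^\nu,&\nu<1,\\ r\sqrt{\log(e/r)},&\nu=1,\\ r,&\nu>1.\end{cases}
\end{equation}
If $\nu>1$, then $b^2=\Var\{\partial_1Z_1(0)\}$.

\begin{assumption}\label{ass:design}
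The compact set $D\subset\R^d$ has volume one, and the target $s_\star$ is an
interior point. The sites $s_1,s_2,\ldots$ are independent, uniform on $D$, and
independent of the fields.
\end{assumption}

The law of $Y$ is known, and $Y(s_\star)$ is predicted from
$Y(s_1),\ldots,Y(s_n)$. Let $\MN$ be the MSPE of the conditional mean, and let
$\ML$ be that of simple kriging with the true mean and covariance of $Y$. Unless
a design is specified, all risks are averaged over the sites.

\paragraph{The categorical model.}
Let $\Sigma$ be the union of finitely many distinct hyperplanes
$H_j=\{z\in\R^q:u_j^{\mathsf T}z=a_j\}$, with $\|u_j\|=1$. Let $F$ be constant
on each component of $\R^q\setminus\Sigma$, with at least two different values,
and let it take any of these values on $\Sigma$. We observe $Y(s)=F\{Z(s)\}$.
With $F^\pm$ denoting the values on the two sides of $\Sigma$, define the
Gaussian jump energy and perimeter by
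\[
 \J(F)=\int_\Sigma(F^+-F^-)^2\phi_q,\qquad
 \mathcal P(F)=\int_\Sigma\ind_{\{F^+\ne F^-\}}\phi_q .
\]
The integrals use surface measure, which is counting measure if $q=1$. Let
$\operatorname{Err}_n$ be the smallest achievable probability of misclassifying
$Y(s_\star)$. Let $\MO$ be the MSPE of the conditional mean given
$Z(s_1),\ldots,Z(s_n)$. Then $\MO\le\MN\le\ML$.

\paragraph{The nugget model.}
Let $\tau>0$, and let the $\varepsilon(s)$ be $N_q(0,I_q)$ vectors, independent
of each other and of $Z$. We observe $Y(s)=F\{Z(s)+\tau\varepsilon(s)\}$, where
$F$ is any Borel function with $0<\Var Y(s)<\infty$. After rescaling the
argument of $F$, this is a nugget in the common latent correlation.

Let $P_z$ be the law of $F(z+\tau\varepsilon)$, with mean $m(z)$ and variance
$\sigma^2(z)$. Its score and Fisher information are
\[
 S_z(y)=\tau^{-1}\E\{\varepsilon\mid F(z+\tau\varepsilon)=y\},\qquad
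 \I(z)=\int S_zS_z^{\mathsf T}\dd P_z\le\tau^{-2}I_q .
\]
The matrix $\I(z)$ may be singular. Its range contains $\nabla m(z)$, which is
the covariance of $Y$ and the score, and negative powers of $\I(z)$ are taken on
that range. For $G\sim N_q(0,I_q)$ and $\gamma=2\nu/(2\nu+d)$, put
\[
 \bar\sigma^2=\E\sigma^2(G),\qquad
 \mathcal D=\E\|\nabla m(G)\|^2,\qquad
 \mathcal Q=\E\{\nabla m(G)^{\mathsf T}\I(G)^{-\gamma}\nabla m(G)\}.
\]
Every predictor has MSPE at least $\bar\sigma^2$, so in this model efficiency
refers to the excess over $\bar\sigma^2$.

\section{Optimal prediction error and the efficiency of kriging}\label{sec:main}

We begin with the categorical model. Its rate is
\begin{equation}\label{eq:psi}
 \psi_n=\sqrt c\times
 \begin{cases}
  n^{-\nu/d},&\nu<1,\\
  n^{-1/d}(\log n)^{1/(2d)},&\nu=1,\\
  \{b/(\sqrt c\,n)\}^{\nu/(\nu+d-1)},&\nu>1.
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:cat}
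Let $d\ge2$ and $\nu>0$. There are constants $\kappa,\kappa'\in(0,\infty)$,
depending only on $d$ and $\nu$, such that every categorical model satisfying
Assumptions~\ref{ass:f} and~\ref{ass:design} has
\[
 \MN\sim\kappa\,\J(F)\,\psi_n,\qquad
 \operatorname{Err}_n\sim\kappa'\,\mathcal P(F)\,\psi_n .
\]
\end{theorem}

Thus the jump energy plays the part that $\E\|\nabla F\|^2$ plays for regular
transformations. Equation~\eqref{eq:kappa} gives a variational formula for the
constants. The second statement is the exact asymptotic learning curve of
noise-free Gaussian process classification.

\begin{theorem}\label{thm:compare}
Under the conditions of Theorem~\ref{thm:cat}, $\MO\asymp n^{-\nu/d}$ and
$\ML\asymp\omega(n^{-1/d})$. For every $\nu>0$,
\begin{equation}\label{eq:strict}
 \liminf_{n\to\infty}\frac{\ML}{\MN}>1,\qquad
 \liminf_{n\to\infty}\frac{\MN}{\MO}>1 .
\end{equation}
Both ratios are bounded if $\nu<1$ and tend to infinity if $\nu\ge1$.
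\end{theorem}

In particular, indicator kriging of a probit field is never asymptotically
optimal in dimension two or more. The same holds for kriging with the latent
correlation, whose MSPE is at least $\ML$. Table~\ref{tab:rates} lists the
orders.

\begin{table}[ht]
\centering
\caption{Orders of the MSPE in the categorical model. In the first row, the
three risks are separated by constant factors.}\label{tab:rates}
\begin{tabular}{llll}
\toprule
&Oracle&Conditional mean&Kriging\\
\midrule
$\nu<1$&$n^{-\nu/d}$&$n^{-\nu/d}$&$n^{-\nu/d}$\\
$\nu=1$&$n^{-1/d}$&$n^{-1/d}(\log n)^{1/(2d)}$&$n^{-1/d}(\log n)^{1/2}$\\
$\nu>1$&$n^{-\nu/d}$&$n^{-\nu/(\nu+d-1)}$&$n^{-1/d}$\\
\bottomrule
\end{tabular}
\end{table}

With a nugget, both leading terms are explicit. Put
\[
 \kappa_0=\int_{\R^d}\frac{\dd\lambda}{\|\lambda\|^{d+2\nu}+(2\pi)^d}.
\]

\begin{theorem}\label{thm:nugget}
Let $d\ge1$. In the nugget model, under Assumptions~\ref{ass:f}
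and~\ref{ass:design},
\begin{align}
 \MN-\bar\sigma^2&\sim\kappa_0\,\mathcal Q\,c^{1-\gamma}n^{-\gamma},\label{eq:nugNL}\\
 \ML-\bar\sigma^2&\sim\kappa_0\,\mathcal D^{1-\gamma}\bar\sigma^{2\gamma}\,
   c^{1-\gamma}n^{-\gamma}.\label{eq:nugL}
\end{align}
\end{theorem}

The limiting ratio of the excess MSPEs is therefore
$\mathcal E=\mathcal D^{1-\gamma}\bar\sigma^{2\gamma}/\mathcal Q\ge1$.

\begin{corollary}\label{cor:nugget}
In Theorem~\ref{thm:nugget}, $\mathcal E=1$ if and only if there is a constant
$\beta>0$ such that, for almost every $z$,
\begin{equation}\label{eq:criterion}
 y-m(z)=\beta\,\nabla m(z)^{\mathsf T}S_z(y)\qquad\text{for $P_z$-almost every }y.
\end{equation}
This fails whenever $F$ is bounded above or below. If $q=1$, it holds exactly
when $F$ is affine almost everywhere.
\end{corollary}

Hence, for a scalar latent field, an arbitrarily small nugget leaves kriging
asymptotically efficient only in the Gaussian case.

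\section{Examples}\label{sec:examples}

\subsection{Probit and plurigaussian fields}

For $F(z)=\ind_{\{z>a\}}$ we have $\J(F)=\mathcal P(F)=\phi(a)$. In the plane,
with Mat\'ern smoothness $3/2$, the oracle, the conditional mean and indicator
kriging have orders $n^{-3/4}$, $n^{-3/5}$ and $n^{-1/2}$.

A standard plurigaussian rule assigns $y_1$ when $z_1\le a_1$. Otherwise it
assigns $y_2$ if $z_2\le a_2$ and $y_3$ if $z_2>a_2$. Here
\[
 \J(F)=\phi(a_1)\{(y_2-y_1)^2\Phi(a_2)+(y_3-y_1)^2\Phi(-a_2)\}
       +\phi(a_2)\Phi(-a_1)(y_3-y_2)^2 .
\]
Points where three categories meet contribute nothing to first order.

\subsection{Transformed fields with a nugget}

For the log-Gaussian map $F(x)=e^{\alpha x}$, $\alpha\ne0$, we have
$\I=\tau^{-2}$, $m'=\alpha m$ and $\sigma^2=(e^{\alpha^2\tau^2}-1)m^2$. Thus
\[
 \mathcal E=\left(\frac{e^{\alpha^2\tau^2}-1}{\alpha^2\tau^2}\right)^{\gamma}>1 .
\]
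Gamma and Weibull fields built from sums of Gaussian squares have $P_z$
depending only on $\|z\|$. The latent field is then not identifiable and $\I$
has rank at most one, but Theorem~\ref{thm:nugget} applies unchanged. These
fields are nonnegative, so $\mathcal E>1$. The same conclusion holds for count
fields and for copula models with bounded margins.

\section{Discussion}\label{sec:discussion}

For regular transformations of continuous Gaussian fields, nonlinear prediction
gains nothing to first order. With thresholds it always gains, and with a nugget
it gains unless~\eqref{eq:criterion} holds. The size of the optimal error is
determined by the jump energy in the first case and by the Fisher information in
the second.

The results concern known parameters and risks averaged over uniform sites.
Regular lattices are not covered, because the proof exchanges the target with an
observation site. We have no closed form for $\kappa$ or $\kappa'$, and we do
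not treat categorical fields on the line. For $q>1$, we do not know whether a
nonaffine $F$ that is unbounded on both sides can satisfy~\eqref{eq:criterion}.

\appendix
\section*{Organization of the appendices}

Appendix~\ref{app:split} constructs the splitting, and Appendix~\ref{app:info}
bounds the information in its revealed part. Appendix~\ref{app:box} computes the
limiting risk in one box. Appendices~\ref{app:cat}, \ref{app:compare}
and~\ref{app:nugget} prove the main statements in order.

We take $s_\star=0$, $p=\lfloor\nu\rfloor$, and
$\widehat h(\lambda)=\int e^{-\mathrm i\lambda^{\mathsf T}x}h(x)\dd x$. The
positive constants $C$ and $c_0$ may change from line to line and never depend
on $n$.

\section{Splitting the latent field}\label{app:split}

\subsection{Local scales and independent boxes}

In the categorical model, let $\delta=\psi_n$ be given by~\eqref{eq:psi}. In the
nugget model, put $\psi_n=c^{1-\gamma}n^{-\gamma}$ and $\delta=\psi_n^{1/2}$. In
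both, $\psi_n$ is regularly varying with some index $-\theta\in(-1,0)$. Define
$w$ and $T$ by
\[
 \delta=\sqrt c\,w^\nu,\qquad T=nw^d .
\]
In the nugget model $T=\delta^{-2}$. In the categorical model $T$ equals $1$,
$\sqrt{\log n}$ or $bw/\delta$ for $\nu<1$, $\nu=1$ or $\nu>1$, so that
$w^{-d}\omega(w)\asymp n\delta$.

The field $Z_1(wx)/\delta$ has spectral density
$f_w(\lambda)=f(\lambda/w)/(cw^{d+2\nu})$. Put
$f_0(\lambda)=\|\lambda\|^{-d-2\nu}$. Then $f_w\le Cf_0$, and $f_w/f_0\to1$
uniformly outside each neighbourhood of the origin.

A \emph{splitting} is a pair $\s=(k,L)$. Here $k\ne0$ is a real smooth function
supported in an open ball of radius $R<L/2$ about the origin, and
\[
 \sup_\lambda g_k(\lambda)/f_0(\lambda)<1,\qquad g_k=(2\pi)^{-d}|\widehat k|^2 .
\]
We can choose such functions with $g_k\to f_0$ pointwise off the origin. Indeed,
multiply $(1-\eta)f_0^{1/2}$ by an even smooth cutoff with values in $[0,1]$,
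compactly supported off the origin and equal to one on a large annulus. Then
approximate the inverse Fourier transform, in the Schwartz topology, by
compactly supported functions.

For each splitting, $g_k\le f_w$ for all large $n$. Away from the origin this
follows from uniform convergence. Near the origin it follows because $g_k$ is
bounded, $f_w$ is radially nonincreasing, and $f_0$ is unbounded. We may thus
realize
\[
 Z(wx)/\delta=Z'(x)+\int k(x-y)\,W(\mathrm dy),
\]
where $W$ is $\R^q$-valued white noise and $Z'$ is independent of $W$, with
independent Gaussian coordinates of spectral density $f_w-g_k$.

Let $\zeta$ be uniform on $[0,L)^d$, independently of everything else. Tile
$\R^d$ by the \emph{boxes} $\zeta+L(j+[0,1)^d)$, $j\in\mathbb Z^d$. The
\emph{core} of a box is the concentric cube of side $L-2R$. Define $V$ and $U$ by
\begin{equation}\label{eq:split}
 V(x)=\int_{\text{cores}}k(x-y)\,W(\mathrm dy),\qquad Z(wx)=U(wx)+\delta V(x).
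\end{equation}
The field $Z$ is independent of $\zeta$. Given $\zeta$, the fields $U$ and $V$
are independent and Gaussian, each with independent identically distributed
coordinates. The field $V$ is smooth, its law does not depend on $n$, and its
restrictions to different boxes are independent given $\zeta$. After averaging
over $\zeta$, the coordinates of $V$ and of $U(w\,\cdot)/\delta$ have stationary
covariances, with spectral densities
\begin{equation}\label{eq:avg}
 \pi_Lg_k\quad\text{and}\quad f_w-\pi_Lg_k,\qquad\pi_L=(1-2R/L)^d .
\end{equation}

\subsection{Two Gaussian estimates}

Let a signed measure $\mu$ have total variation at most $C$, be supported in a
ball of radius $Cr$, and annihilate polynomials of degree at most $p$. Taylor's
formula and $p+1>\nu$ give
\begin{equation}\label{eq:contrast}
 |\widehat\mu(\lambda)|\le C\min\{1,(r\|\lambda\|)^{p+1}\},\qquad
 \E\Bigl\|\int Z\dd\mu\Bigr\|^2\le Cr^{2\nu}.
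\end{equation}
By independence, the second bound also holds for $U$, given $\zeta$.

\begin{lemma}\label{lem:strip}
Let $G\sim N(0,1)$ be jointly Gaussian with a centered element $\Xi$ of a
separable Banach space. Let $N_1,N_2$ be continuous seminorms, and put
$m_i=\{\E N_i(\Xi)^2\}^{1/2}$. For $a\in\R$ and $h\ge0$,
\[
 \E\bigl[\ind_{\{|G-a|\le h+N_1(\Xi)\}}\{1+N_2(\Xi)\}\bigr]\le C_a(h+m_1)(1+m_2).
\]
\end{lemma}

\begin{proof}
We may assume $m_1\le1/2$. Write $\Xi=G\,\E(G\Xi)+\Xi'$, with $\Xi'$ independent
of $G$. Then $N_i\{\E(G\Xi)\}\le m_i$ and $\E N_i(\Xi')^2\le4m_i^2$. The event
implies $|G-a|\le2\{h+|a|m_1+N_1(\Xi')\}$, and $N_2(\Xi)\le m_2|G|+N_2(\Xi')$.
Integrate first over $G$, using the boundedness of $(1+|z|)\phi(z)$, and then
apply Cauchy--Schwarz.
\end{proof}

\section{The information in the revealed field}\label{app:info}

Fix a cube $D_0$ of diameter at most one such that $D_0-x\subset D$ for all
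$x\in D_0$. Let $X=(X_1,X_2,\ldots)$ be independent uniform points of $D_0$. Put
$N=\lfloor n|D_0|\rfloor$ and $\boldsymbol Y=(Y(X_1),\ldots,Y(X_N))$. We write
$\mathsf I$ for mutual information and $\mathsf H$ for entropy.

\begin{lemma}\label{lem:info}
Consider the nugget model, or the categorical model with $d\ge2$. For each
$\epsilon>0$ there is a splitting such that, for all large $n$,
\[
 \mathsf I(U;\boldsymbol Y\mid\zeta,X)\le\epsilon N\psi_n .
\]
\end{lemma}

\begin{proof}
Fix $K\ge2$ and put $h=\delta/K$. By dominated convergence, choose the splitting
so that
\begin{equation}\label{eq:choice}
 \int\min\{1,(K\|\lambda\|)^{2p+2}\}(f_0-\pi_Lg_k)\dd\lambda\le K^{-2}.
\end{equation}
The constants in this proof depend on neither $K$ nor the splitting. We encode
an approximation of $U$ with error of order $h$, and then bound the information
that remains.

\emph{Step 1: polynomial approximation.}
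Subdivide $D_0$ dyadically until the side lies in $[Kw,2Kw)$, and call the last
cubes terminal. Let $P_Q$ be the $L^2(Q)$ projection onto polynomials of degree
at most $p$. If $Q$ has side $r$ and $s\in Q$, then~\eqref{eq:contrast} gives
\begin{equation}\label{eq:res1}
 \E\{\|U(s)-P_QU(s)\|^2\mid\zeta\}\le Cr^{2\nu}.
\end{equation}
Let $E(s)=U(s)-P_QU(s)$, where $Q$ is the terminal cube containing $s$. By
\eqref{eq:avg}, \eqref{eq:contrast} and~\eqref{eq:choice}, for large $n$,
\begin{equation}\label{eq:res2}
 \E\|E(s)\|^2\le Ch^2,\qquad s\in D_0 .
\end{equation}

\emph{Step 2: a code.}
In the nugget model, call every dyadic cube active. In the categorical model,
call $Q$ active if $Q=D_0$ or $Z(\overline Q)$ meets $\Sigma$. Parents of active
cubes are active, and $Y$ is constant on each inactive cube.

For a cube $Q$ of side $r$, expand $P_QU$ in a polynomial basis that is
orthonormal for the uniform law on $Q$. Round the coefficients to multiples of
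$r^\nu$. Suppose the rounded polynomial of the parent $Q'$ is known. Restricting
it to $Q$ and rounding again predicts the integer coefficients for $Q$. Since
$P_QU-P_{Q'}U=P_Q(U-P_{Q'}U)$ on $Q$, the correction is an integer vector of
norm at most $C(1+N_Q)$, where
\[
 N_Q^2=r^{-2\nu}|Q|^{-1}\int_Q\|U-P_{Q'}U\|^2,\qquad\E(N_Q^2\mid\zeta)\le C .
\]
A unary prefix code records this correction in at most $C(1+N_Q)$ bits.

Form a codeword $\mathcal T$ as follows. Record the rounded polynomial of $D_0$,
at bounded expected cost. For each child of an active nonterminal cube, record
whether it is active. If so, record its correction; if not, record its label.
For each active terminal cube, use $C\log K$ further bits to specify the
coefficients to precision $h$.

In the nugget model there are at most $C|D_0|(Kw)^{-d}\le CN\psi_n/K$ cubes. In
the categorical model, let $s_Q$ be the center of $Q$. An active cube
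$Q\ne D_0$ satisfies, for some $j$,
\[
 |u_j^{\mathsf T}Z(s_Q)-a_j|\le\sup_Q\|Z-Z(s_Q)\| .
\]
By~\eqref{eq:omega} and Dudley's entropy bound, the right side has $L^2$ norm at
most $C\omega(r)$. Lemma~\ref{lem:strip}, applied given $\zeta$, yields
$\E[\ind_{\{Q\text{ active}\}}(1+N_Q)]\le C\omega(r)$. Since $\omega(r)/r$ is
nonincreasing and $d\ge2$, summation over the dyadic sides gives
\[
 \sum_r|D_0|r^{-d}\omega(r)\le C|D_0|(Kw)^{1-d}\omega(w)/w\le CN\psi_n/K .
\]
Entropy is bounded by expected prefix-code length, and $N\psi_n\to\infty$. In
both models, therefore,
\begin{equation}\label{eq:HT}
 \mathsf H(\mathcal T)\le CN\psi_nK^{-1}\log K .
\end{equation}

\emph{Step 3: the remaining information.}
Because $U$ and $V$ are independent given $(\zeta,X)$,
\[
 \mathsf I(U;\boldsymbol Y\mid\zeta,X)\le\mathsf I(U;\boldsymbol Y\mid V,\zeta,X)
 \le\mathsf H(\mathcal T)+\mathsf I(U;\boldsymbol Y\mid\mathcal T,V,\zeta,X).
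\]
The observations are independent given $(U,V,\zeta,X)$, and these variables
determine $\mathcal T$. The last term is thus at most
$\sum_{i\le N}\E\KL(\mathsf P_i\,\|\,\mathsf Q_i)$. Here $\mathsf P_i$ is the
law of $Y(X_i)$ given $Z(X_i)$, and $\mathsf Q_i$ is any law determined by
$(\mathcal T,V,\zeta,X)$.

Let $\widetilde U$ be the piecewise polynomial obtained by rounding to precision
$h$ on all terminal cubes. Put $\widetilde Z(s)=\widetilde U(s)+\delta V(s/w)$,
so that
\begin{equation}\label{eq:tilde}
 \|\widetilde Z-(Z-E)\|\le Ch .
\end{equation}
On active terminal cubes, $\widetilde Z$ is determined by $(\mathcal T,V)$.

In the nugget model take $\mathsf Q_i=P_{\widetilde Z(X_i)}$. Data processing
gives
\begin{equation}\label{eq:KL}
 \KL(P_z\,\|\,P_{z'})\le\|z-z'\|^2/(2\tau^2),
\end{equation}
so each term is at most $Ch^2\le C\psi_n/K$.

In the categorical model, sites in inactive cubes cost nothing. At any other
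site, let $\mathsf Q_i$ give mass $1-\alpha$ to $F(\widetilde Z)$ and spread
\[
 \alpha=\min\{1/2,\ h^2/\dist(\widetilde Z,\Sigma)^2\}
\]
equally over the other labels. The divergence is at most
$2\alpha+\ind_{\{F(Z)\ne F(\widetilde Z)\}}\log(C/\alpha)$. We bound the
expectation of this quantity at a fixed site, whether or not its cube is active.

By~\eqref{eq:res1}, for large $n$ each $u_j^{\mathsf T}(Z-E)$ is normal with
variance at least $1/2$, given $\zeta$. With~\eqref{eq:tilde}, this gives
$\E\alpha\le Ch$. If $F(Z)\ne F(\widetilde Z)$, the segment joining the two
points meets $\Sigma$. Both then lie within $\|E\|+Ch$ of $\Sigma$, and
$\log(C/\alpha)\le C(1+\|E\|/h)$. Lemma~\ref{lem:strip}, given $\zeta$,
and~\eqref{eq:res2} bound the expectation of the second term by
$C(h+\E\|E\|^2/h)\le Ch=C\psi_n/K$.

Together with~\eqref{eq:HT}, the total is at most $CN\psi_nK^{-1}\log K$.
Taking $K$ large proves the lemma.
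\end{proof}

\section{Prediction inside one box}\label{app:box}

We treat three risks together. In the categorical model they are the MSPE and
the misclassification probability. In the nugget model we fix a bounded Borel
function $g$ and put $m_g(z)=\int g\dd P_z$. The risk is then the excess MSPE
for $g\{Y(0)\}$, which equals the MSPE for $m_g\{Z(0)\}$.

Let $\Rk_n$ be the optimal risk under Assumption~\ref{ass:design}. For $t\ge0$,
let $\Rk_n^\s(t)$ be the optimal risk when $(\zeta,U)$ is revealed and the sites
form a Poisson process of intensity $tn$ on $\R^d$. In this appendix $Q$ denotes
the box containing the origin. By independence across boxes, only the sites
$wx_i$ with $x_i\in Q$ matter. The $x_i$ have intensity $tT$.

\subsection{The categorical model}

\begin{lemma}\label{lem:boxcat}
For each splitting and each $t\ge0$, the ratio $\Rk_n^\s(t)/\psi_n$ converges to
$\J(F)r_\s(t)$ for squared error, and to $\mathcal P(F)r'_\s(t)$ for
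misclassification. The numbers $r_\s(t),r'_\s(t)\in(0,\infty)$ depend only on
$d,\nu,\s$ and $t$.
\end{lemma}

\begin{proof}
We give the proof for squared error. For misclassification, replace
$(F^+-F^-)^2$ by $\ind_{\{F^+\ne F^-\}}$ and use that loss in $\Psi$ below.
Condition on $\zeta$ throughout.

\emph{Step 1: reduction to one interface.}
Given $U(0)=z$, the predictor $F(z)$ has risk at most
\[
 C\,\PP\{\delta\|V(0)\|\ge\dist(z,\Sigma)\}
 \le C\exp\{-c_0\dist(z,\Sigma)^2/\delta^2\},
\]
uniformly in $\zeta$. Partition $\R^q$ according to the nearest hyperplane
$H_j$, and write $z=z'+\delta yu_j$ with $z'\in H_j$. The Jacobian is $\delta$,
and $U(0)$ has covariance $\{1-O(\delta^2)\}I_q$. By dominated convergence, it
suffices to find the limit of the conditional risk for almost every $(z',y)$ and
integrate it against $\phi_q(z')$.

Fix $y$ and a point $z'\in H_j$ lying on no other hyperplane, and condition on
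$U(0)=z'+\delta yu_j$. Rotate the latent coordinates so that $u_j$ is the first
coordinate vector. Put
\[
 y_n(x)=\{U_1(wx)-a_j\}/\delta .
\]
We have $Z(wx)\to z'$ in probability, uniformly on $Q$. Hence, with probability
tending to one, the target and all relevant observations have the form
\[
 Y(wx)=F^-+(F^+-F^-)\ind_{\{y_n(x)+V_1(x)>0\}} .
\]
For a configuration $\Xi=\{(x_i,y_i)\}\subset Q\times\R$, let $\Psi(y,\Xi)$ be
the optimal risk for predicting $\ind_{\{y+V_1(0)>0\}}$ from the variables
$\ind_{\{y_i+V_1(x_i)>0\}}$. Since the loss is bounded, the conditional risk is
$(F^+-F^-)^2\E\Psi(y,\Xi_n)+o(1)$. Given $U$, the configuration $\Xi_n$ is
Poisson, with intensity measure defined by
\[
 \int\varphi\dd\Lambda_n=tT\int_Q\varphi\{x,y_n(x)\}\dd x .
\]

\emph{Step 2: the limiting intensity.}
By Gaussian regression, $y_n$ has the law of
\begin{equation}\label{eq:regress}
 y+\frac{U_1(wx)-U_1(0)}\delta+\frac{\beta_n(x)}\delta\{a_j+\delta y-U_1(0)\},
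\end{equation}
where $U_1$ is now unconditioned and
\[
 \beta_n(x)=\frac{\rho(wx)-1-\delta^2\Cov\{V_1(x)-V_1(0),V_1(0)\}}{\Var U_1(0)} .
\]
Locally uniformly, $\beta_n=o(\delta)$ if $\nu\le1$, and $\nabla\beta_n=o(w)$ if
$\nu>1$.

Suppose $\nu<1$, so that $T=1$. The middle term of~\eqref{eq:regress} has
convergent covariances and increment variances at most $C\|x-x'\|^{2\nu}$. It
therefore converges in law in $C(\overline Q)$ to a centered Gaussian field $B$.
The covariance of $B$ is that of the fractional Brownian field with spectral
density $f_0$, minus that of $V_1-V_1(0)$. Thus $\Lambda_n$ converges in law to
the measure $\Lambda$ given by
\begin{equation}\label{eq:Lrough}
 \int\varphi\dd\Lambda=t\int_Q\varphi\{x,y+B(x)\}\dd x .
\end{equation}

Suppose $\nu\ge1$, so that $T\to\infty$. We claim that, in a Skorokhod
representation,
\begin{equation}\label{eq:steep}
 y_n(x)/T\to A^{\mathsf T}x,\qquad y_n(x+v/T)-y_n(x)\to A^{\mathsf T}v
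\end{equation}
locally uniformly in $(x,v)$, for a nondegenerate centered Gaussian vector $A$.
If $\nu>1$, then $\nabla y_n/T=\nabla Z_1(0)/b+o_{\PP}(1)$ locally uniformly. The
claim follows with $A\sim N_d(0,I_d)$.

If $\nu=1$, let $TA_n$ be the gradient at zero of the part of $Z_1(wx)/\delta$
with frequencies $\|\lambda\|\le1$. Its coordinates are independent, and those
of $A_n$ have variance
\[
 \frac1{c\log n}\int_{\|\lambda\|\le1/w}\lambda_1^2f(\lambda)\dd\lambda
 \longrightarrow\frac{|\mathbb S^{d-1}|}{d^2}.
\]
Since $f_w\le Cf_0$, the Gaussian field
$\{Z_1(wx)-Z_1(0)\}/\delta-TA_n^{\mathsf T}x$ has increment variances at most
$C\|x-x'\|$ on bounded sets. Hence $y_n(x)-TA_n^{\mathsf T}x$ is tight for
locally uniform convergence, which gives~\eqref{eq:steep}.

Put $e=A/\|A\|$, and consider bounded segments $x'+se$ with $x'\perp A$. By the
first limit in~\eqref{eq:steep}, $y_n$ has a zero at some $s_n(x')\to0$. By the
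second, on each step of length $1/T$ it increases by at least $\|A\|/2$ and
oscillates by at most $2\|A\|$. Consequently, for fixed $M$, the inequality
$|y_n|\le M$ forces $|s-s_n|=O(1/T)$. In that range
$y_n=\|A\|T(s-s_n)+o(1)$, uniformly for bounded $x'$. Integrating along these
segments shows that $\Lambda_n\to\Lambda$ vaguely, where
\begin{equation}\label{eq:Lsmooth}
 \int\varphi\dd\Lambda=\frac t{\|A\|}\int_{Q\cap A^\perp}\int_\R\varphi(x',v)\dd v\dd x' .
\end{equation}
Restriction to $Q$ is legitimate because the limit almost surely gives no mass
to $\partial Q\times\R$.

\emph{Step 3: convergence of the risk.}
Given $\Lambda$, let $\Xi$ be Poisson with that intensity. Deleting all points
with $|y_i|>M$ changes $\Psi$ by at most
$\epsilon_M=\PP(\sup_Q|V_1|>M)$, since their labels are known outside that
event. For finite configurations, $\Psi$ is continuous wherever $y$ and all
$y_i$ are nonzero. Indeed, the joint law of the binary variables is continuous
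there, and the optimal risk is continuous in that law.

For almost every $y$, the measure $\Lambda$ almost surely gives no mass to
$Q\times\mathbb Z$; in~\eqref{eq:Lrough} this follows from Fubini's theorem. For
integer $M$, the truncated configurations therefore converge in law, and so do
their values of $\Psi$. Letting $M\to\infty$ gives
$\E\Psi(y,\Xi_n)\to\E\Psi(y,\Xi)$. This proves the convergence, with
\begin{equation}\label{eq:r}
 r_\s(t)=\int_\R\E\Psi(y,\Xi)\dd y,
\end{equation}
where the expectation now includes $\zeta$. Step~1 shows that the integral is
finite.

With positive probability $\Var\{V_1(0)\mid\zeta\}>0$, and then
$\Psi(y,\varnothing)>\epsilon_M$ for large $M$. Also, $\Xi$ has no point with
$|y_i|\le M$ with positive probability. Hence $r_\s(t)>0$.
\end{proof}

\subsection{The nugget model}

The density of $P_z$ with respect to $P_0$ is
\begin{equation}\label{eq:density}
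 p_z(y)=\E\bigl[\exp\{z^{\mathsf T}\varepsilon/\tau-\|z\|^2/(2\tau^2)\}
        \bigm|F(\tau\varepsilon)=y\bigr].
\end{equation}
For $P_0$-almost every $y$, it is positive and smooth in $z$, and
$S_z=\nabla\log p_z$. Conditional Cauchy--Schwarz bounds
$\|\nabla p_z\|^2/p_z$ by an integrable function, locally uniformly in $z$.
Hence $\I$ is continuous. Moreover, $\nabla m_g=\int gS_z\dd P_z$ lies in the
range of $\I$, and projection of $g$ onto the score gives
\begin{equation}\label{eq:CR}
 \nabla m_g^{\mathsf T}\I^{-1}\nabla m_g\le\Var_{P_z}(g).
\end{equation}
These facts also hold when only $\E g(Y)^2<\infty$, because $N_q(z,\tau^2I_q)$
has a bounded density with respect to $N_q\{0,(1+\tau^2)I_q\}$, locally
uniformly in $z$. Write $\mathcal Q(g)$ for $\mathcal Q$ with $m_g$ in place of
$m$.

\begin{lemma}\label{lem:boxnug}
Let $g$ be bounded. For each splitting and each $t\ge0$, the limit
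$\varrho_\s(t)=\lim_n\Rk_n^\s(t)/\psi_n$ exists and is finite. Moreover,
$\sup_{\s,\,t>0}t^\gamma\varrho_\s(t)=\kappa_0\mathcal Q(g)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the limiting experiment.}
The first two derivatives of $m_g$ are bounded. Hence, up to $o(1)$,
$\Rk_n^\s(t)/\delta^2$ is the optimal MSPE for
$\nabla m_g\{U(0)\}^{\mathsf T}V(0)$. Given $\zeta$, $U$ and the sites, this
MSPE is uniformly bounded. By Skorokhod representation and dominated
convergence, we may treat these as deterministic. We may also assume that
$U(wx)\to z$ uniformly on $Q$, and that $\delta^2$ times the counting measure of
the $x_i$ converges weakly to $t$ times Lebesgue measure. The point $z$ is
finally integrated against $\phi_q$.

Put $z_i=U(wx_i)$. For $v\in C(\overline Q,\R^q)$, consider the likelihood ratio
of $V=v$ to $V=0$. Its $i$th factor is a conditional expectation of a Gaussian
likelihood ratio. It therefore equals
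\[
 1+\delta\,v(x_i)^{\mathsf T}S_{z_i}(Y_i)+\eta_i,\qquad
 \E\eta_i=0,\quad\|\eta_i\|_{L^4}=O(\delta^2).
\]
There are $O(\delta^{-2})$ independent factors, and the scores have uniformly
bounded fourth moments. By continuity of $\I$, the log likelihood ratio is
\[
 \delta\sum_iv(x_i)^{\mathsf T}S_{z_i}(Y_i)
 -\frac t2\int_Qv^{\mathsf T}\I(z)v+o_{\PP}(1).
\]
By Lyapunov's theorem, finitely many likelihood ratios converge jointly to those
for observing $\{t\I(z)\}^{1/2}v$ in unit white noise on $Q$. They are uniformly
integrable, since they and their limits have mean one.

For a finitely supported prior on $v$, the Bayes risk is the expectation of a
continuous function of these ratios with linear growth, so it converges. By
\eqref{eq:KL} and Pinsker's inequality, the data laws at $v$ and $v'$ are within
$C\|v-v'\|_\infty$ in total variation, uniformly in $n$ and also in the limit.
Approximating $V$ by finitely valued random functions thus gives convergence for
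bounded Lipschitz targets. The root MSPE changes by at most the $L^2$ distance
between targets, so truncation gives convergence for our linear target.

\emph{Step 2: the Gaussian risk.}
Along the eigenvectors of $\I(z)$, the limit consists of independent scalar
Gaussian problems. Let $\mathcal K$ be the covariance operator of $V_1$ on one
box. Averaging the posterior variance over $\zeta$ gives
\[
 \varrho_\s(t)=\E\bigl[\nabla m_g(G)^{\mathsf T}v_\s\{t\I(G)\}\nabla m_g(G)\bigr],
 \qquad v_\s(u)=L^{-d}\tr\{\mathcal K(1+u\mathcal K)^{-1}\}.
\]
For $u>0$, compare with the Wiener filter on $\R^d$ that ignores $\zeta$.
By~\eqref{eq:avg},
\[
 v_\s(u)\le\int\frac{\pi_Lg_k}{1+(2\pi)^du\,\pi_Lg_k}
 \le\int\frac{f_0}{1+(2\pi)^duf_0}=\kappa_0u^{-\gamma}.
\]
This gives $t^\gamma\varrho_\s(t)\le\kappa_0\mathcal Q(g)$.

Conversely, $\mathcal K$ has the same nonzero eigenvalues as the convolution
operator with symbol $|\widehat k|^2$, compressed to the core. Its kernel has
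compact support, so $L^{-d}\tr\mathcal K^j\to(2\pi)^{-d}\int|\widehat k|^{2j}$
as $L\to\infty$, for every $j\ge1$. The spectrum is bounded by
$\sup|\widehat k|^2$. As in Szeg\H o's limit theorem, polynomial approximation
gives $v_\s(u)\to\int g_k/\{1+(2\pi)^dug_k\}$, locally uniformly in $u$. Letting
$g_k\to f_0$, we obtain splittings along which $v_\s(u)\to\kappa_0u^{-\gamma}$
for every $u>0$. Fatou's lemma finishes the proof.
\end{proof}

\section{Localization and the categorical formula}\label{app:cat}

\begin{proposition}\label{prop:local}
Under the conditions of Lemma~\ref{lem:info}, consider any of the three risks of
Appendix~\ref{app:box}, and put $\varrho_\s(t)=\lim_n\Rk_n^\s(t)/\psi_n$. Then
\[
 \frac{\Rk_n}{\psi_n}\longrightarrow
 \varrho_*:=\sup_{\s,\,t>0}t^\theta\varrho_\s(t)<\infty .
\]
\end{proposition}

\begin{proof}
\emph{Lower bound.}
Let $\Pi_n$ be a Poisson design of intensity $n$ on $\R^d$, with averaged
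optimal risk $\Rk(\Pi_n)$. Extra information cannot increase the risk, so
$\Rk(\Pi_n)\ge\Rk^\s_{\lceil n/t\rceil}(t)$. Regular variation gives
\begin{equation}\label{eq:poisson}
 \liminf\Rk(\Pi_n)/\psi_n\ge\varrho_* .
\end{equation}
Fix $\eta\in(0,1/4)$. Except with exponentially small probability, $\Pi_n$ has
at least $(1-\eta)n$ points in $D$. Therefore
\begin{equation}\label{eq:depoisson}
 \Rk_{\lfloor(1-\eta)n\rfloor}\ge\Rk(\Pi_n)-o(\psi_n).
\end{equation}
Letting $\eta\downarrow0$ gives $\liminf\Rk_n/\psi_n\ge\varrho_*$.

\emph{Upper bound.}
Fix $\eta$ again and $\epsilon>0$, and take the splitting of
Lemma~\ref{lem:info}. Let $R_i$ be the optimal risk at $X_{i+1}$ based on
$Y(X_1),\ldots,Y(X_i)$. Let $R_i^\s$ be that risk when $(\zeta,U)$ is also
known. Denote the corresponding predictive laws of $Y(X_{i+1})$ by $\mu$ and
$\mu'$, and put $\mathsf I_i=\E\KL(\mu'\,\|\,\mu)$. Since $\zeta$ is independent
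of the observations, the chain rule gives
$\sum_{i<N}\mathsf I_i\le\epsilon N\psi_n$. Hence some
$i\in[(1-2\eta)N,(1-\eta)N]$ has $\mathsf I_i\le2\epsilon\psi_n/\eta$.

We claim that
\begin{equation}\label{eq:pinsker}
 R_i\le(1+4\eta)R_i^\s+C\mathsf I_i/\eta .
\end{equation}
For squared error, $R_i-R_i^\s$ is the mean squared difference of the two
predictive means. The target is bounded, so Pinsker's inequality suffices. For
misclassification, let $j$ and $j'$ be modes of $\mu$ and $\mu'$. Then
$R_i-R_i^\s=\E\Delta$, where $\Delta=\mu'(j')-\mu'(j)\le\|\mu-\mu'\|_1$. If
$0<\Delta\le\eta$, then $\mu'(j')\le3/4$, so $\Delta\le4\eta\{1-\mu'(j')\}$. If
$\Delta>\eta$, then $\Delta\le\|\mu-\mu'\|_1^2/\eta$. Pinsker's inequality again
gives~\eqref{eq:pinsker}.

For $x\in D_0$, the cube $D_0-x$ contains at least $i$ of the $n$ sites, except
with exponentially small probability. Stationarity and averaging over $x$ give
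$\Rk_n\le R_i+o(\psi_n)$.

Similarly, a Poisson process of intensity $(1-3\eta)n$ has at most $i$ points in
$D_0$, except with exponentially small probability. When $U$ is revealed, sites
outside $D_0$ are irrelevant for targets farther than $\sqrt d\,Lw$ from
$\partial D_0$. The other targets occupy volume $O(w)$ and have risk at most
$\Rk_n^\s(0)=O(\psi_n)$. The randomly shifted splitting is translation
invariant, so $R_i^\s\le\Rk_n^\s(1-3\eta)+o(\psi_n)$.

Combining these bounds,
\[
 \limsup\Rk_n/\psi_n\le(1+4\eta)\varrho_\s(1-3\eta)+C\epsilon/\eta^2 .
\]
With the lower bound, this shows that $\varrho_*<\infty$. Finally, use
$\varrho_\s(1-3\eta)\le(1-3\eta)^{-\theta}\varrho_*$, and let
$\epsilon\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cat}]
Combine Proposition~\ref{prop:local} with Lemma~\ref{lem:boxcat}. The constants
are
\begin{equation}\label{eq:kappa}
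 \kappa=\sup_{\s,\,t>0}t^\theta r_\s(t),\qquad
 \kappa'=\sup_{\s,\,t>0}t^\theta r'_\s(t),
\end{equation}
with $r_\s$ and $r'_\s$ given by~\eqref{eq:r} for the two losses.
\end{proof}

\section{Kriging and the oracle in the categorical model}\label{app:compare}

We use the following identities from Bevilacqua and Araya (2026, Proposition~2
and Appendices~A.2 and~B.2), valid for every square-integrable $F$. Let
$\Delta_F(v)=\frac12\E\{F(G)-F(G')\}^2$, where the standard Gaussian vectors
$G,G'$ have cross-covariance $(1-v)I_q$. For a fixed design with latent kriging
variance $v$, the oracle MSPE is $\Delta_F(v)$. The field $F(Z)$ has
semivariogram $\Delta_F\{1-\rho(h)\}$. Its spectral density $f_Y$ is a
nonnegative combination of convolution powers of $f$, and is therefore radially
nonincreasing.

\subsection{Orders of magnitude}

\begin{lemma}\label{lem:orders}
As $v\downarrow0$, $\Delta_F(v)\sim\J(F)\sqrt{v/\pi}$. Uniformly over countable
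designs at distance $r\in(0,1]$ from the target, the kriging MSPE of $Y$ is of
exact order $\omega(r)$, and the latent kriging variance is at least
$c_0r^{2\nu}$.
\end{lemma}

\begin{proof}
Put $h=\sqrt{v/2}$, and write $G,G'=M\pm hN$, with independent
$M\sim N_q\{0,(1-h^2)I_q\}$ and $N\sim N_q(0,I_q)$. Write $M=z'+hyu_j$ relative
to the nearest hyperplane. The squared difference vanishes unless
$|y|\le\|N\|$, and it converges almost everywhere to
$(F^+-F^-)^2\ind_{\{|y|<|u_j^{\mathsf T}N|\}}$. Dominated convergence gives
$\Delta_F(v)\sim h\J(F)\sqrt{2/\pi}$, as claimed.

The semivariogram of $Y$ is thus asymptotic to a multiple of $\omega$, and the
nearest-neighbour predictor gives the upper bound. For the lower bound we use
Pitman's Tauberian theorem (Bingham et al., 1987, Theorem~8.1.10). It states
that, if $\mu$ is a finite symmetric measure on $\R$ and
$\int(1-\cos rx)\,\mu(\mathrm dx)$ is regularly varying at zero with index in
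$(0,2)$, then $\mu\{|x|>1/r\}$ is asymptotic to a positive multiple of that
integral.

Applying this to each coordinate gives
$\int_{\|\lambda\|>x}f_Y\asymp\omega(1/x)$. For a large fixed $K$, the annulus
$x<\|\lambda\|<Kx$ then has mass at least $c_0\omega(1/x)$. Radial monotonicity
gives $f_Y(\lambda)\ge c_0\|\lambda\|^{-d}\omega(1/\|\lambda\|)$ for
$\|\lambda\|\ge1$. Consequently, for all $\lambda$ and $r\le1$,
\[
 f_Y(\lambda/r)\ge\frac{c_0r^d\omega(r)}{(1+\|\lambda\|)^{d+1}},\qquad
 f(\lambda/r)\ge\frac{c_0r^{d+2\nu}}{(1+\|\lambda\|)^{d+2\nu}},
\]
the second bound coming from Assumption~\ref{ass:f}. Let $\chi$ be smooth,
supported in the open unit ball, and equal to one on the ball of radius $1/2$.
For $\chi_r=\chi(\cdot/r)$,
\begin{equation}\label{eq:bump}
 \int|\widehat\chi_r|^2/f_Y\le C/\omega(r),\qquad
 \int|\widehat\chi_r|^2/f\le Cr^{-2\nu}.
\end{equation}
For any finitely many weights $\alpha_i$ on design sites $s_i$, Fourier
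inversion gives
$\int(1-\sum_i\alpha_ie^{\mathrm i\lambda^{\mathsf T}s_i})\widehat\chi_r(\lambda)\dd\lambda=(2\pi)^d$.
Cauchy--Schwarz and~\eqref{eq:bump} give both lower bounds.
\end{proof}

\subsection{Strict separation}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
\emph{Step 1: orders.}
Averaging Lemma~\ref{lem:orders} over the distance to the nearest site gives
$\ML\asymp\omega(n^{-1/d})$ and $\MO\ge c_0n^{-\nu/d}$. Choose finitely many
small balls such that any selection of one point from each is unisolvent for
degree $p$, with uniformly bounded interpolation weights at the origin. If all
their dilations by $r$ contain sites, then~\eqref{eq:contrast} bounds the latent
kriging variance by $Cr^{2\nu}$. For $r$ below a fixed constant, this fails with
probability at most $C\exp(-c_0nr^d)$. Hence $\MO\le Cn^{-\nu/d}$. With
Theorem~\ref{thm:cat}, this proves everything except~\eqref{eq:strict} for
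$\nu<1$.

\emph{Step 2: a one-bump splitting.}
Assume now $\nu<1$, and measure distances in units of $w=n^{-1/d}$.
By~\eqref{eq:bump}, there is a fixed $\alpha>0$ such that $\alpha\delta\chi$ has
Cameron--Martin norm at most one. We can therefore write
\[
 Z=U+\alpha\delta\chi G,
\]
with $G\sim N_q(0,I_q)$ independent of a new Gaussian field $U$. The change of
variables and Gaussian regression in the proof of Lemma~\ref{lem:boxcat} apply
to this splitting. Given $U(0)=z'+\delta yu_j$, the heights
$\{u_j^{\mathsf T}U(x)-a_j\}/\delta$ at finitely many sites converge in law to
$y+B(x)$. Here $B$ is centered Gaussian and $B(0)=0$. Its increment variances
are at most $(b^2/c)\|x-x'\|^{2\nu}$, with equality if $\chi(x)=\chi(x')$.

\emph{Step 3: separation from kriging.}
We show that efficiency would make the conditional variances at different
targets proportional, which is impossible for a bounded field. Identities that
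derive conditional second moments from linear regressions are classical; see
Bryc (2001) and its references.

For a target $t$ and a design $S$, let $\delta\Gamma_n(t,S)$ be the kriging MSPE
minus the optimal MSPE. This is the second moment of the conditional mean of the
kriging residual. Let $\Pi$ be a Poisson process of unit intensity. The
bound~\eqref{eq:depoisson} also holds for the kriging risk. In view
of~\eqref{eq:poisson}, it is therefore enough to prove that
$\liminf\E\Gamma_n(0,\Pi)>0$. Suppose instead that $\E\Gamma_n(0,\Pi)\to0$ along
a subsequence.

Fix a unit vector $e$, an integer $M\ge2$, and a small $\eta$ with $1/\eta$ an
integer. With positive probability, $\Pi$ has exactly two points in the ball of
radius $4M$ about the origin, namely $x_1$ within $1/2$ of $-3e$ and $x_2$
within $1/2$ of $-5e$. Condition on this event. Put $t_0=0$ and $J=2M/\eta$, and
choose $t_i$ independently and uniformly within $\eta$ of $i\eta e$, for
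$1\le i\le J$.

Conditioning on an event of positive probability preserves absolute continuity
with respect to the Poisson law. So does adding an independent point that has a
density. By stationarity,
\[
 \Gamma_n(t_{i+1},\Pi\cup\{t_i\}),\qquad
 \Gamma_n(t_i,\Pi\cup\{t_{i+1}\}),\qquad\Gamma_n(t_J,\Pi)
\]
all tend to zero in probability. Pass to a further subsequence, and fix one
realization of $\Pi$ and the $t_i$ for which they all tend to zero.

Let $\sigma_i\xi_i$ be the kriging residual at $t_i$ from $\Pi$, where
$\E\xi_i^2=1$. Lemma~\ref{lem:orders} gives
\[
 \sigma_i^2\ge c_0\delta,\quad\sigma_0^2\le C\delta,\quad
 \sigma_J^2\ge c_0M^\nu\delta,\quad
 \E(\sigma_i\xi_i-\sigma_{i+1}\xi_{i+1})^2\le C\eta^\nu\delta .
\]
These constants, and those below, do not depend on $M$, $\eta$ or the
realization. Thus $\eta$ can be fixed in advance so that
$\rho_i=\E\xi_i\xi_{i+1}\ge1/2$.

Let $\mathcal A=\{Y(x_1)\ne Y(x_2)\}$, so that $\PP(\mathcal A)\le C\delta$. The
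residual at $t_{i+1}$ from $\Pi\cup\{t_i\}$ is
$\sigma_{i+1}(\xi_{i+1}-\rho_i\xi_i)$, and $\xi_i\ind_{\mathcal A}$ is
observable on that design. Cauchy--Schwarz, and then the same argument with the
two targets exchanged, give
\[
 \rho_i\E(\xi_i^2\ind_{\mathcal A})
 =\E(\xi_i\xi_{i+1}\ind_{\mathcal A})+o(1)
 =\rho_i\E(\xi_{i+1}^2\ind_{\mathcal A})+o(1).
\]
Since $Y$ has bounded conditional variances, it follows that
\begin{equation}\label{eq:chain}
 \E(\xi_0^2\ind_{\mathcal A})=\E(\xi_J^2\ind_{\mathcal A})+o(1)
 \le\frac{C\PP(\mathcal A)+\delta\Gamma_n(t_J,\Pi)}{\sigma_J^2}+o(1)
 \le CM^{-\nu}+o(1).
\end{equation}

On the other hand, $U$ determines all observations on $\Pi$, so
$\sigma_0^2\E(\xi_0^2\ind_{\mathcal A})\ge\E[\Var\{Y(0)\mid U\}\ind_{\mathcal A}]$.
By Step~2 and Fatou's lemma, the lower limit of the right side divided by
$\delta$ is at least
\[
 \J(F)\int\Phi(y/\alpha)\Phi(-y/\alpha)\,
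 \PP\bigl[\{y+B(x_1)\}\{y+B(x_2)\}<0\bigr]\dd y\ge c_0 .
\]
The last bound is uniform because $\Var B(x_i)\le C$ and
$\Var\{B(x_1)-B(x_2)\}\ge b^2/c$. For large $M$ this
contradicts~\eqref{eq:chain}.

\emph{Step 4: separation from the oracle.}
For fixed $\eta<1/4$, the following event has probability bounded away from
zero: the unit ball contains exactly one site $x$, and
$\eta\le\|x\|\le2\eta$. Given this event, $x$ is uniform on that annulus. Put
$s^2=\Var B(x)=(b^2/c)\|x\|^{2\nu}$. Using only this site,
Lemma~\ref{lem:orders} bounds the oracle MSPE by
$\{1+o(1)\}\delta\J(F)s/\sqrt\pi$.

The optimal MSPE is at least $\E\Var\{Y(0)\mid U,Y(x)\}$. By Step~2 and Fatou's
lemma, its ratio to $\delta$ has lower limit at least
$\J(F)\,\E\int\Psi_0\{y,y+B(x)\}\dd y$. Here $\Psi_0(y,y')$ is the optimal MSPE
for $\ind_{\{y+\alpha G_1>0\}}$ given $\ind_{\{y'+\alpha G_1>0\}}$. With
$u=\Phi(y/\alpha)$ and $u'=\Phi(y'/\alpha)$,
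\[
 \Psi_0(y,y')=|u-u'|\min\Bigl\{\frac u{u'},\frac{1-u}{1-u'}\Bigr\}.
\]
Thus $\Psi_0(y,y+h)/|h|\to\phi(y/\alpha)/\alpha$ as $h\to0$. By Fatou's lemma,
the expected integral is at least $\{1-o(1)\}s\sqrt{2/\pi}$ as $s\to0$. For a
small fixed $\eta$, this exceeds $s/\sqrt\pi$ by a positive constant. The
optimal MSPE is at least the oracle MSPE for every design, so averaging gives
$\MN-\MO\ge c_0\delta$ for large $n$.
\end{proof}

\section{Proofs for the nugget model}\label{app:nugget}

\begin{proof}[Proof of Theorem~\ref{thm:nugget}]
Write $\Rk_n(g)$ for the optimal excess MSPE for $g\{Y(0)\}$. For bounded $g$,
Proposition~\ref{prop:local} and Lemma~\ref{lem:boxnug} give
\begin{equation}\label{eq:limitg}
 \Rk_n(g)/\psi_n\longrightarrow\kappa_0\mathcal Q(g).
\end{equation}
We extend this to all $g$ with $\E g(Y)^2<\infty$.

The function $m_g$ is the Ornstein--Uhlenbeck smoothing, with correlation
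$(1+\tau^2)^{-1/2}$, of a square-integrable function. Its Hermite coefficients
therefore decay geometrically, and it is constant only if $g(Y)$ is. Under such
decay, Proposition~4 of Bevilacqua and Araya (2026) states that a nonconstant
$m_g(Z)$ has a continuous positive spectral density $f_g$, and that $f_g/f$ is
bounded with limit $\E\|\nabla m_g(G)\|^2$ at infinity. By~\eqref{eq:CR} and
$\I\le\tau^{-2}I_q$, both this limit and $\mathcal Q(g)$ are at most
$C\,\E g(Y)^2$.

Take a smooth compactly supported kernel $\chi$ with integral one and vanishing
moments of orders $1,\ldots,p$. Predict $m_g\{Z(0)\}$ by
$T^{-1}\sum_{i\le n}\chi(s_i/w)g\{Y(s_i)\}$. Given $Z$, the summands are
independent, so for large $n$ the MSPE is at most
\[
 CT^{-1}\E g(Y)^2+\int|1-\widehat\chi(w\lambda)|^2f_g(\lambda)\dd\lambda .
\]
Since $T^{-1}=\psi_n$, rescaling the integral gives
$\limsup\Rk_n(g)/\psi_n\le C\,\E g(Y)^2$, with $C$ independent of $g$. Both
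$\Rk_n(g)^{1/2}$ and $\mathcal Q(g)^{1/2}$ are seminorms in $g$. Truncation
therefore extends~\eqref{eq:limitg} to $g(y)=y$. Since $m$ is nonconstant,
$\mathcal Q>0$, and~\eqref{eq:nugNL} follows.

The field $Y$ is the sum of $m(Z)$ and uncorrelated noise of variance
$\bar\sigma^2$. Its kriging MSPE is thus the optimal MSPE of the Gaussian model
with the same covariance. Put $v=\Var m(G)$. The standardized signal of that
model satisfies Assumption~\ref{ass:f} with constant $c\mathcal D/v$; radial
monotonicity was recalled in Appendix~\ref{app:compare}.
Applying~\eqref{eq:nugNL} with $q=1$, $F(x)=\sqrt v\,x$ and
$\tau^2=\bar\sigma^2/v$ gives~\eqref{eq:nugL}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nugget}]
Jensen's inequality over the eigenvalues of $\I$, then~\eqref{eq:CR}, and then
H\"older's inequality give
\[
 \mathcal Q\le\E\bigl[\|\nabla m\|^{2-2\gamma}(\nabla m^{\mathsf T}\I^{-1}\nabla m)^\gamma\bigr]
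 \le\E\bigl[\|\nabla m\|^{2-2\gamma}\sigma^{2\gamma}\bigr]
 \le\mathcal D^{1-\gamma}\bar\sigma^{2\gamma}.
\]
Note that $\sigma^2(z)>0$ for every $z$. Equality in the last step means
$\sigma^2=\beta\|\nabla m\|^2$ almost everywhere, for some $\beta>0$. Equality
in the first two steps then means $\I\nabla m=\nabla m/\beta$. Now
\[
 \int(y-m-\beta\nabla m^{\mathsf T}S_z)^2\dd P_z
 =\sigma^2-2\beta\|\nabla m\|^2+\beta^2\nabla m^{\mathsf T}\I\nabla m,
\]
so these two relations imply~\eqref{eq:criterion}. Conversely, they follow from
\eqref{eq:criterion} by taking covariances with $y$ and with $S_z$.

Suppose~\eqref{eq:criterion} holds. By Fubini's theorem and continuity, for
$P_0$-almost every $y$,
\begin{equation}\label{eq:flow}
 y-m(z)=\beta\nabla m(z)^{\mathsf T}\nabla\log p_z(y)\qquad\text{for all }z .
\end{equation}
Assume that $F$ is essentially bounded below; the other case follows by changing
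sign. Choose $z_0$ with $\nabla m(z_0)\ne0$, and solve
$\dot z_t=-\beta\nabla m(z_t)$. The integral
$\int_0^t\|\dot z_s\|^2\dd s=\beta\{m(z_0)-m(z_t)\}$ is bounded. Hence the flow
exists for all $t\ge0$, and $\|z_t-z_0\|^2=o(t)$. By~\eqref{eq:flow},
$\partial_t\log p_{z_t}(y)=m(z_t)-y$, so
\[
 \KL(P_{z_0}\,\|\,P_{z_t})=\int_0^t\{m(z_0)-m(z_s)\}\dd s\ge c_0t,\qquad t\ge1 .
\]
This contradicts~\eqref{eq:KL}. Thus $F$ is essentially unbounded on both sides.

Finally, let $q=1$. By~\eqref{eq:flow}, $m'$ never vanishes and
$\partial_z\log p_z(y)=\{y-m(z)\}/\{\beta m'(z)\}$. By~\eqref{eq:density} and
convexity of cumulant generating functions,
$\partial_z^2\log p_z(y)\ge-\tau^{-2}$. The left side is affine in $y$, and $y$
ranges over a set that is unbounded on both sides. Its slope $(1/m')'/\beta$
must therefore vanish, so $m$ is affine. Gaussian smoothing is injective, so $F$
is affine almost everywhere. Conversely, an affine $F$ gives a Gaussian field,
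for which $\mathcal E=1$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item Armstrong, M., Galli, A., Beucher, H., et al.\ (2011). \emph{Plurigaussian Simulations in Geosciences}, 2nd ed. Springer.
\item Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Bryc, W. (2001). Stationary random fields with linear regressions. \emph{Ann. Probab.} 29, 504--519.
\item Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2001). Tree approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.} 11, 192--226.
\item De Oliveira, V. (2000). Bayesian prediction of clipped Gaussian random fields. \emph{Comput. Statist. Data Anal.} 34, 299--314.
\item Diggle, P. J., Tawn, J. A. and Moyeed, R. A. (1998). Model-based geostatistics. \emph{J. R. Stat. Soc. C} 47, 299--350.
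\item Haussler, D., Kearns, M. and Schapire, R. E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Mach. Learn.} 14, 83--113.
\item Hirano, T. and Yajima, Y. (2013). Covariance tapering for prediction of large spatial data sets in transformed random fields. \emph{Ann. Inst. Statist. Math.} 65, 913--939.
\item Journel, A. G. (1983). Nonparametric estimation of spatial distributions. \emph{Math. Geol.} 15, 445--468.
\item Korostelev, A. P. and Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
\item Le Gratiet, L. and Garnier, J. (2015). Asymptotic analysis of the learning curve for Gaussian process regression. \emph{Mach. Learn.} 98, 407--433.
\item Li, M. and Ghosal, S. (2017). Bayesian detection of image boundaries. \emph{Ann. Statist.} 45, 2190--2217.
\item Mammen, E. and Tsybakov, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. \emph{Ann. Statist.} 23, 502--524.
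\item Nelson, D. B. and Foster, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica} 62, 1--41.
\item Stein, M. L. (1999). \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.
\end{list}

\end{document}
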